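# Nearly Optimal Reversal of Programs with Nested Loops and Arbitrary Step Costs

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the reversal of a sequence $u_i=f(u_{i-1})$, $1\le i\le p$, with $r$ registers that each hold one element, when the steps have arbitrary positive integer costs. Let $W$ be the sum of the costs and $T(r)$ the optimal time. We attach a small summary to each piece of a computation and show that summaries can be concatenated. For every $r$, this gives a reversal of time at most $(1+\varepsilon)T(r)$, planned in time $p\cdot\mathrm{poly}(\log W,1/\varepsilon)$. For programs made of nested loops and nonrecursive calls, with constant trip counts and statement costs, planning takes time polynomial in $1/\varepsilon$ and in the length of the program text, although $p$ may be exponential. We then suppose that neither $p$ nor the costs are known in advance, but only a bound $W<2^K$. A deterministic strategy with the same $r$ registers and $r^2\,\mathrm{poly}(K,1/\varepsilon)$ further bits runs in time at most $W+(1+\varepsilon)T(r)$. In that setting, with two registers, a deterministic strategy cannot guarantee a ratio below $9/8$, and it needs $\Omega(p)$ bits to find an exactly optimal first checkpoint in one run.

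**Key-words:** Automatic differentiation, checkpointing, complexity, approximation scheme

## 1 Introduction

The reverse mode of automatic differentiation needs the states of a computation in reverse order, and those that are not stored must be recomputed. A. Griewank [Griewank1992a] proposed binomial checkpointing for this task. J. Grimm, L. Pottier and N. Rostaing-Schmidt [Grimm1996a] proved it optimal when all steps cost the same. They then pointed to what separates this case from real programs: loops are nested, costs vary, the costs may be unknown and too numerous to store, and the number of steps may be unknown too. For unequal costs they gave a recurrence, and a heuristic without a guarantee.

A. Walther [Walther2004a] reduced the evaluation of that recurrence to $O(rp^2)$ operations, with all costs stored. To our knowledge this is still the best bound. An unknown number of steps has been treated for equal costs [Wang2009a, Stumm2010a]. Long runs with unequal costs are handled by heuristics [Hinze2005a, Hascoet2024a], or by interrupting steps so as to make them equal [Siskind2018a]. The same recurrence governs the merging of files in databases, where an online rule is known to come within a factor $r$ of the optimum [Mathieu2014a].

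This article shows that, in the model of [Grimm1996a], one construction deals with all these difficulties up to a factor $1+\varepsilon$, plus one run of the program when the costs are unknown. We first express the optimal time as the length of a tree. We then build summaries that can be concatenated. They give a nearly linear algorithm for a list of integer costs, and a polynomial algorithm in the program text for loops with constant trip counts and costs. We next treat costs that are discovered during execution, and prove two lower bounds for that case. We end with the consequences for differentiation and some open questions. The polynomials are of high degree, and we make no claim about practical speed.

Several general ideas are borrowed. Restricting a dynamic program to portals comes from [Arora1998a], and keeping geometrically spaced positions of a stream from [Guha2001a, Braverman2007a]. Merging summaries follows [Bentley1980a, Agarwal2013a]. The difficulty specific to our problem is that the portals must serve every context in which the piece may later be placed, and must be chosen from approximate values without amplifying their error. Definition 1 is designed for this.

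## 2 Optimal Inversions as Trees

### 2.1 Model of Algorithms

There are $r\ge1$ registers $R_1,\dots,R_r$ and a read-only register $R_0$ containing $u_0$. The $u_i$ are distinct. An *inversion* is a sequence of instructions $R_i:=f(R_j)$ and $Print(R_i)$ that prints $u_p,\dots,u_0$ in this order. An instruction that produces $u_i$ costs $t_i$, a positive integer. The least total cost of an inversion is $T(r)$.

Put $x_j=t_1+\dots+t_j$ and $W=x_p$, and add a fictitious step $t_{p+1}=1$. Let $K$ be an integer with $W<2^K$. More than $p$ registers are useless, so we assume $r\le2^K$.

Indices are called *points*. The *block* $[a,b)$ is the set $\{a,\dots,b-1\}$, and its length is $x_b-x_a$. Up to translation it is described by the word $t_{a+1}\dots t_b$, so joining adjacent blocks amounts to concatenating words.

### 2.2 Trees

A *tree* on a set of points is rooted at the smallest point, and every other point $j$ has a parent $i<j$. This edge has length $x_j-x_i$, and the length of the tree is the sum over its edges. Let $V_\ell(a,b)$ be the least length of a tree on $[a,b)$ of height at most $\ell$. It is $0$ if $b\le a+1$, and $V_0(a,b)=\infty$ otherwise. Such trees are also studied in network design [Bohm2022a].

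In an *interval tree*, each point and its descendants are consecutive. Any tree becomes an interval tree if we give each point, as its new parent, the nearest earlier point of smaller depth. Neither the length nor the height increases. Taking for $q$ the last child of the root, we obtain the recurrence of [Grimm1996a]: for $\ell\ge1$ and $b>a+1$,

$$V_\ell(a,b)=\min_{a<q<b}\big(x_q-x_a+V_\ell(a,q)+V_{\ell-1}(q,b)\big).\tag{1}$$

An interval tree of height at most $r$ on $[0,p+1)$ defines an inversion. When $u_j$ is printed, the registers hold the values on the path from $0$ to $j$. Each such value is computed once from that of its parent and kept until it is printed, so the time is the length of the tree.

For example, take the costs $(3,2,1,1)$ and $r=2$. Let $1,2$ be children of $0$, and let $3,4$ be children of $2$. The inversion computes $u_2$ from $u_0$, then $u_4$ and $u_3$ from $u_2$, then $u_1$ from $u_0$. Its time is $5+2+1+3=11$.

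The next lemma is known [Grimm1996a, Walther2004a]. We include a short proof.

**Lemma 1** $T(r)=V_r(0,p+1)$.

**proof** Only the lower bound remains. Fix an inversion. The printed copy of $u_j$ results from a chain of instructions producing $u_1,\dots,u_j$. Let $S(a,b)$ be the set of instructions that produce an index greater than $a$ in the chains of $u_{a+1},\dots,u_{b-1}$.

Suppose that, from the printing of $u_{b-1}$ to that of $u_{a+1}$, at most $\ell$ registers at a time hold indices greater than $a$. We show by induction on $b-a$ that $S(a,b)$ costs at least $V_\ell(a,b)$. This is trivial for $b=a+1$.

Otherwise, let $\tau$ be the moment when $u_{b-1}$ is printed. Let $q\in(a,b)$ be the least index whose chain produces $u_{a+1}$ before $\tau$. Then $S(a,b)$ contains three disjoint sets:

- the steps $a+1,\dots,q$ of the chain of $u_{b-1}$, which precede $\tau$;
- $S(a,q)$, which follows $\tau$ and has indices less than $q$;
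- $S(q,b)$, which has indices greater than $q$.

From $\tau$ until $u_q$ is printed, some register holds an index in $(a,q]$. The induction hypothesis therefore applies to $S(a,q)$ with $\ell$ and to $S(q,b)$ with $\ell-1$, and (1) concludes. QED.

### 2.3 Elementary Properties

**Lemma 2**

1. *$V_\ell(a,c)+V_\ell(c,b)\le V_\ell(a,b)$ for $a\le c\le b$. In particular, $V_\ell$ is monotone under inclusion.*
2. *A set of points with extremes $i\le j$ has a tree of height at most $K$ and length at most $K(x_j-x_i)$.*
3. *If $g\ge K$ and $n\ge1$ are integers and $\ell\ge2gn$, then $V_{\ell-g}(a,b)\le(1+K/n)V_\ell(a,b)$.*

**proof** For 1, delete the edge entering $c$, and make every edge that jumps over $c$ start from $c$.

For 2, there are at most $2^K$ points. Split them into two halves, join the first points of the halves, and continue in each half.

For 3, consider in an optimal tree the $n$ bands of edges whose lower ends have depth in $(2g(i-1),2gi]$, for $1\le i\le n$. One band has length at most $V_\ell(a,b)/n$. Replace each of its components by the tree given by 2, which is at most $K$ times as long. The points of the band now have depth at most $2g(i-1)+K\le\ell-g$, and the points below it rise by at least $2g-K\ge g$. QED.

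A *segmentation* of $[a,b)$ is a list of *cuts* $a=q_1<\dots<q_{j+1}=b$. Its *pieces* are the blocks $[q_i,q_{i+1})$. For $\ell\ge1$ and an integer $\lambda\ge0$, define

$$F_\ell(a,b,\lambda)=\min\sum_{i=1}^{j}\big(\lambda+x_{q_i}-x_a+V_{\ell-1}(q_i,q_{i+1})\big),\tag{2}$$

the minimum being over all segmentations. This is the least length of a tree of height at most $\ell$ on $[a,b)$ and an extra root placed at distance $\lambda$ before $a$. We have $F_\ell(a,b,0)=V_\ell(a,b)$.

## 3 Summaries

Fix $0<\varepsilon\le1$ and a bound $H\ge1$ on the depth to which concatenations will be nested. In this section all blocks have length at most $2^K$, and "polynomial" means polynomial in $K$, $H$ and $1/\varepsilon$.

### 3.1 Levels

We cannot tabulate every number of registers up to $r$, so we select some of them. Put $n=\lceil4K^2/\varepsilon\rceil$ and $\theta=K^2/n\le\varepsilon/4$.

The number $r$ is a *level*, and each level $\ell\ge1$ has a next lower level $\ell'$. If $2nK\le\ell<r$, we call $\ell$ *coarse* and put $\ell'=\ell-\lfloor\ell/(2n)\rfloor$. Then $\ell-\ell'\ge K$ and $\ell'\ge K$. Otherwise we call $\ell$ *ordinary* and put $\ell'=\ell-1$. The number $\sigma$ of positive levels is $O(nK)$.

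Let $N$ be the least even integer with $N\ge100K\sigma H/\varepsilon$, and put

$$\delta=1/N,\qquad\kappa=1+5K\delta.$$

The *grid* consists of the integers up to $2^K$ reached from $0$ by iterating $z\mapsto z+\max(1,\lfloor z/N\rfloor)$. It has $O(NK)$ elements. If $\langle z\rangle$ is the largest element not exceeding an integer $z\in[0,2^K]$, then $z\le(1+\delta)\langle z\rangle$.

For a coarse level, define

$$D_\ell(a,b,j)=(1-\theta)(x_b-x_a)+\min\sum_iV_{\ell'}(q_i,q_{i+1}),$$

the minimum being over segmentations of $[a,b)$ with at most $j$ pieces. Without the discount $\theta$, this is the cost of one sweep that leaves a checkpoint at each cut, followed by the reversal of each piece with $\ell'$ registers. The discount pays for the registers that this leaves unused.

**Lemma 3** *Let $\ell$ be coarse and $a<b$.*

1. *Some $q\in[a,b)$ satisfies $D_\ell(a,q,\ell-\ell')+V_{\ell'}(q,b)\le V_\ell(a,b)$.*
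2. *$D_\ell(a,b,\langle j\rangle)\le\kappa D_\ell(a,b,j)$ for $j\le\ell-\ell'$.*

**proof** Apply (1) to the right-hand part $\ell-\ell'$ times, stopping earlier if that part is a single point. We obtain $q$ and a segmentation of $[a,q)$, with at most $\ell-\ell'$ pieces, such that

$$V_\ell(a,b)\ge x_q-x_a+\sum_iV_\ell(q_i,q_{i+1})+V_{\ell'}(q,b).$$

By parts 2 and 3 of Lemma 2, each piece satisfies $V_{\ell'}(q_i,q_{i+1})\le V_\ell(q_i,q_{i+1})+\theta(x_{q_{i+1}}-x_{q_i})$. This proves 1.

For 2, put $h=j-\langle j\rangle$. We may assume that an optimal segmentation exists and has more than $\langle j\rangle$ pieces. Then $h\ge1$ and $\langle j\rangle\ge Nh$, so there are $N/2$ disjoint groups of $h+1$ consecutive pieces. Fuse the shortest group into one piece. By Lemma 2, the sum grows by at most $2K\delta(x_b-x_a)\le4K\delta D_\ell(a,b,j)$. QED.

### 3.2 Portals

**Definition 1** *A block $[y,y')\subseteq[s,e)$ is* fine *in $[s,e)$ if $y'=y+1$, or if some point $z\le e$ satisfies*

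$$x_z-x_{y'}\ge N(x_{y'}-x_y)\tag{3}$$

*and, for every positive level $\ell$,*

$$V_\ell(y,z)\le\delta\min\big(V_\ell(s,y),V_\ell(z,e)\big).\tag{4}$$

*A set of* portals *of $[s,e)$ is the set of cuts of a segmentation into fine pieces.*

By monotonicity, a fine piece stays fine when the surrounding block is enlarged.

In the next two lemmas, $X=[s,m)$ and $Y=[m,e)$ each have a set of portals. We write $c^-$ for the largest portal not exceeding $c$.

**Lemma 4** *Let $\ell$ be a positive level and $s\le c<c'\le e$.*

1. *If $c<m\le c'$, then $V_\ell(c^-,c')\le(1+3\delta)V_\ell(c,c')$.*
2. *If $m\le c$, then $V_\ell(c^-,c')\le(1+\delta)V_\ell(c,c')+2\delta V_\ell(m,c)$.*

**proof** There is nothing to prove if $c$ is a portal. Otherwise let $y=c^-$, let $y'$ be the next portal, and take $z$ from Definition 1, applied in whichever of $X$ and $Y$ contains $c$. We claim that

$$V_\ell(y,c')\le(1+\delta)V_\ell(c,c')+2V_\ell(y,z).\tag{5}$$

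If $c'\le z$, this follows from monotonicity. Otherwise take an optimal interval tree on $[c,c')$, and let $w\le z$ be the child of $c$ whose subtree contains $z$. Cover $[y,w)$ by an optimal tree, at cost at most $V_\ell(y,z)$. Attach $w$ and the later children of $c$ to $y$, with their subtrees.

Each moved edge grows by $x_c-x_y$. For the edge to $w$, we use $x_c-x_y\le V_\ell(y,z)$. The later children lie beyond $z$, so by (3) their edges grow by a factor at most $1+\delta$. This proves (5).

In case 1, (4) gives $V_\ell(y,z)\le\delta V_\ell(z,m)\le\delta V_\ell(c,c')$. In case 2, it gives $V_\ell(y,z)\le\delta V_\ell(m,c)$. QED.

**Lemma 5** *Let $a<m<b$ be portals and $\ell$ a level. Consider a segmentation of $[a,b)$ for which the sum of $V_\ell$ over the pieces is finite. By moving cuts to the left and deleting cuts, we can arrange that two portals $c\le m\le c'$ are equal or consecutive cuts. The sum grows by a factor at most $\kappa$.*

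**proof** If $m$ is a cut, take $c=c'=m$. Otherwise some piece $[v,v')$ has $v<m<v'$, and hence $\ell\ge1$.

Move $v$ to $c=v^-$, deleting the cuts that it meets. Earlier pieces shrink or disappear. Move $v'$ to $c'=(v')^-\ge m$. By part 1 of Lemma 4, $V_\ell(c,c')\le(1+3\delta)V_\ell(v,v')$.

If $v'=b$, it has not moved. Otherwise the next piece $[v',v'')$ becomes $[c',v'')$, and part 2 gives

$$V_\ell(c',v'')\le(1+\delta)V_\ell(v',v'')+2\delta V_\ell(v,v').$$

The total factor is at most $1+5\delta\le\kappa$. QED.

### 3.3 Concatenation

**Definition 2** *A* summary *of a block consists of a set of portals and a table. For all portals $a\le b$ and every positive level $\ell$, the table has entries for the following objects.*

- *An interval tree on $[a,b)$ of height at most $\ell$. Its* target *is $V_\ell(a,b)$.*
- *If $\ell$ is ordinary, a* fan *for each $\lambda$ in the grid with $\lambda+x_b-x_a\le2^K$. This is a segmentation with an interval tree of height at most $\ell'$ on each piece, whose roots are joined to an extra root at distance $\lambda$ before $a$. Its target is $F_\ell(a,b,\lambda)$.*
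- *If $\ell$ is coarse, a* chain *for each $j\le\ell-\ell'$ in the grid. This is a segmentation with at most $j$ pieces, an interval tree of height at most $\ell'$ on each piece, and an edge from each cut to the next. Its target is $D_\ell(a,b,j)$.*

*The objects themselves are not stored. The summary records their lengths $\tilde V,\tilde F,\tilde D$, the number of pieces of each fan, and the index and position of each portal relative to the start of the block. It has* accuracy *$\beta$ if every length is at most $\beta$ times its target.*

Entries with $a=b$ are $0$. A chain with $j=0$ and $a<b$ has infinite length and target.

For $\lambda$ outside the grid, $\tilde F_\ell(a,b,\lambda)$ denotes the length, with the root at distance $\lambda$, of the fan recorded for $\langle\lambda\rangle$. It is computed from the number of pieces. For $j$ outside the grid we use the chain recorded for $\langle j\rangle$. These conventions multiply the accuracy by at most $\kappa$, because $\lambda\le(1+\delta)\langle\lambda\rangle$ and by Lemma 3.

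A one-point block has an obvious summary of accuracy $1/(1-\theta)$.

**Lemma 6** *From summaries of $X=[s,m)$ and $Y=[m,e)$ of accuracy $\beta\ge1/(1-\theta)$, one can compute a summary of $[s,e)$ of accuracy $\beta\kappa^{4\sigma}$, whose portals are those of $X$ and $Y$. The time is polynomial in $K$, $H$, $1/\varepsilon$ and the number of portals.*

**proof** Only the entries with $a<m<b$ are new. We compute them by increasing level. Below, $c$ and $c'$ range over portals with $a\le c\le m\le c'\le b$, and the term in square brackets is omitted when $c=c'$. We put $\tilde V_0=V_0$.

For an ordinary level, set

$$\tilde F_\ell(a,b,\lambda)=\min\Big(\tilde F_\ell(a,c,\lambda)+\big[\lambda+x_c-x_a+\tilde V_{\ell'}(c,c')\big]+\tilde F_\ell(c',b,\lambda+x_{c'}-x_a)\Big).\tag{6}$$

Set $\tilde V_\ell(a,b)=\tilde F_\ell(a,b,0)$, identifying the extra root with $a$.

For a coarse level, set

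$$\tilde D_\ell(a,b,j)=\min\Big(\tilde D_\ell(a,c,j_1)+\big[x_{c'}-x_c+\tilde V_{\ell'}(c,c')\big]+\tilde D_\ell(c',b,j_2)\Big).\tag{7}$$

Here $j_1,j_2$ range over the grid, with $j_1+j_2\le j$ if $c=c'$ and $j_1+j_2\le j-1$ otherwise. Then, with $q$ ranging over the portals in $[a,b)$, set

$$\tilde V_\ell(a,b)=\min\big(\tilde D_\ell(a,q,\ell-\ell')+\tilde V_{\ell'}(q,b)\big).\tag{8}$$

Each finite candidate is the length of an object of the required kind, assembled from at most three parts.

Suppose that the old entries, and the new entries of lower level, have accuracy $\gamma\ge\beta$. Apply Lemma 5 at level $\ell'$ to a segmentation attaining the target of (6) or (7). Moving cuts to the left and deleting cuts increases neither the number of pieces nor the terms $\lambda+x_{q_i}-x_a$, so the total grows by at most $\kappa$.

The result splits into three parts as in the formula. The outer parts are matched by old entries within a factor $\gamma\kappa$. The middle part is matched within $\gamma$, where for (7) we use $\gamma(1-\theta)\ge1$. Thus (6) and (7) have accuracy $\gamma\kappa^2$.

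For (8), take $q$ from Lemma 3 and replace it by $q^-$. The term $D_\ell$ does not increase, since a segmentation can be truncated. The other term is bounded by Lemma 4. When $q\ge m$ we also use

$$V_{\ell'}(m,q)\le K(x_q-x_a)\le2K\,D_\ell(a,q,\ell-\ell').$$

In both cases the sum grows by at most $\kappa$. Rounding $\ell-\ell'$ to the grid costs one more factor $\kappa$, so (8) has accuracy $\gamma\kappa^4$. There are $\sigma$ positive levels. QED.

### 3.4 Pruning

**Lemma 7** *In a summary of accuracy at most $2$, one can delete portals so that $O(\sigma N^2K^2)$ remain and all pieces are still fine. The time is polynomial in the size of the summary.*

**proof** Let $P$ be the original set of portals of $[s,e)$. Say that a pair $y<y'$ in $P$ *passes* if some $z\in P$ satisfies (3), and the least such $z$ satisfies, at every positive level,

$$\tilde V_\ell(y,z)\le\frac\delta2\min\big(\tilde V_\ell(s,y),\tilde V_\ell(z,e)\big).$$

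Since $V\le\tilde V\le2V$, the block $[y,y')$ is then fine. As long as the two current neighbours of some portal form a passing pair, delete that portal. All tests use the original set $P$ and the original table.

Let $y_0<y_1<\dots$ be the remaining portals. Every pair $(y,y')=(y_{2i},y_{2i+2})$ fails, and it suffices to count these pairs. For each of them, either $z$ does not exist, or $[y,z)$ is *heavy*, meaning that at some positive level

$$V_\ell(y,z)>\frac\delta4V_\ell(s,y)\quad\text{or}\quad V_\ell(y,z)>\frac\delta4V_\ell(z,e).$$

In the first case Lemma 2 gives $V_\ell(s,z)>(1+\delta/4)V_\ell(s,y)$. These values are integers between $0$ and $4^K$. A family of disjoint blocks therefore has $O(NK)$ members of this kind at each level, and the second case is symmetric. Hence at most $O(\sigma NK)$ heavy blocks are pairwise disjoint. The usual greedy argument for intervals gives a set $Z\subseteq P$ of $O(\sigma NK)$ portals that meets every heavy block. Add $e$ to $Z$.

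To each pair under consideration we can now assign some $w\in Z$ with

$$y\le w\quad\text{and}\quad x_w-x_{y'}<N(x_{y'}-x_y).$$

Indeed, take $w=e$ if $z$ does not exist. Otherwise take $w\in Z\cap[y,z)$ and use the minimality of $z$.

Fix $w$. At most one pair has $y\le w<y'$. Every other pair assigned to $w$ has $y'\le w$ and $x_w-x_y>(1+\delta)(x_w-x_{y'})$. The blocks $[y,y')$ are disjoint and these distances are integers at most $2^K$, so there are $O(NK)$ such pairs. QED.

Pruning does not alter the entries that remain, so it causes no loss of accuracy.

### 3.5 The Composition Theorem

**Theorem 1** *Fix $r,K,H,\varepsilon$ as above. Consider words of positive integer costs, of total at most $2^K$, built from single letters by concatenations nested at most $H$ deep. Each has a summary whose size is polynomial in $K$, $H$ and $1/\varepsilon$, independently of $r$. The summary of a concatenation is computed in polynomial time from the summaries of its two operands alone.*

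*The summary of $[s,e)$ gives the length of an interval tree of height at most $r$ that is within a factor $1+\varepsilon$ of $V_r(s,e)$. For every integer $\lambda$ with $0\le\lambda\le2^K-(x_e-x_s)$, it also gives the length of a fan within a factor $1+\varepsilon$ of $F_r(s,e,\lambda)$.*

**proof** Apply Lemmas 6 and 7 at each concatenation. The level $r$ is ordinary, so its fans are in the table. Including a last rounding of $\lambda$, the accuracy never exceeds

$$\frac{\kappa^{4\sigma H+1}}{1-\theta}\le e^{\varepsilon/4}\Big(1+\frac\varepsilon3\Big)\le1+\varepsilon\le2.$$

Thus Lemma 7 always applies. The numbers of portals, levels and grid elements are polynomial, and each finite recorded number has $O(K)$ bits. QED.

## 4 Programs with Nested Loops

A *loop program* is built from statements of constant positive integer cost by sequencing, loops with constant positive trip counts, and nonrecursive subroutine calls. Numbers are written in binary, and each execution of a statement is one step.

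A *plan* is a data structure that returns the parent of any given point in an interval tree of height at most $r$ on $[0,p+1)$. By Section 2.2, it determines an inversion.

**Theorem 2** *For every $r\ge1$ and $0<\varepsilon\le1$, a plan for an inversion of time at most $(1+\varepsilon)T(r)$ can be computed deterministically*

1. *in time $p\cdot\mathrm{poly}(\log W,1/\varepsilon)$ from a list of $p$ positive integer costs;*
2. *in time $\mathrm{poly}(L,1/\varepsilon)$ from a loop program whose text has $L$ bits.*

*A query takes time $\mathrm{poly}(\log W,1/\varepsilon)$ in the first case and $\mathrm{poly}(L,1/\varepsilon)$ in the second.*

**proof** In the first case, build the word by $p$ concatenations arranged in a balanced tree, with $H\le K=O(1+\log W)$.

In the second case, expand each loop by repeated doubling. The word then results from $O(L)$ concatenations, with shared operands. Each concatenation at most doubles the largest total cost so far, so $K$ and $H$ are $O(L)$. Summaries use relative positions, so a shared operand is summarized only once.

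In both cases apply Theorem 1 and Lemma 1. For every entry computed, including those later pruned, keep the choice that attains the minimum in (6), (7) or (8). The edge entering a given point is either created by that choice or belongs to exactly one of its parts. Following the choices therefore finds it in $O(\sigma H)$ moves. QED.

Part 2 also covers the examples $t_i=i$ and $t_i=p+1-i$, of the kind raised in [Grimm1996a]. Rounding these costs up by a factor at most $1+\varepsilon$ turns the sequence into $O(\log p/\varepsilon)$ loops, and changes the time of any inversion by at most that factor. Planning then takes time polynomial in $\log p$ and $1/\varepsilon$.

The strategies of [Grimm1996a] for nested loops reserve separate registers for each loop, and this restriction can be expensive. For two nested loops of $k$ unit steps each and $r=3$, one loop receives a single register. The time is then of order $k^3$, whereas $T(3)$ is of order $k^{8/3}$. Theorem 2 competes with all inversions. Its plan remains small, but it does not keep the shape of the nest, and it requires that the program can be resumed after any step.

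## 5 Sequences whose Costs Are Not Known in Advance

A *strategy* now chooses its instructions as it goes. Each time it executes step $i$, it observes $t_i$ and learns whether $i=p$. Besides its $r$ registers it has a control memory, which holds no element of the sequence and is counted in bits.

### 5.1 A Nearly Optimal Strategy

**Theorem 3** *Given $r\ge1$, $0<\varepsilon\le1$ and $K$, a deterministic strategy reverses every sequence with positive integer costs and $W<2^K$ in time at most*

$$W+(1+\varepsilon)T(r).$$

*It uses $r$ registers and $r^2\,\mathrm{poly}(K,1/\varepsilon)$ bits of control memory. It performs $\mathrm{poly}(K,1/\varepsilon)$ control operations per executed step, amortized over the run.*

**proof** A *job* $(\rho;a,b;\ell)$, with $\rho<a<b$ and $\ell\ge1$, asks us to print $u_{b-1},\dots,u_a$ when $u_\rho$ is stored and $\ell$ registers are free. Its *value* is $F=F_\ell(a,b,x_a-x_\rho)$, and its *reach* is $d=x_{b-1}-x_\rho$. The job $(0;1,p+1;r)$ has value $T(r)$. Put $\eta=\varepsilon/(12K)$.

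*Measuring a job.* While the steps from $\rho$ to $b-1$ are being executed, we can summarize $[a,b)$, giving it a fictitious last step of cost $1$. We concatenate blocks with equally many points as in a binary counter, and join the remaining blocks at the end. This holds $O(K)$ summaries at a time and has depth at most $2K$. We use Theorem 1 with $\ell$ registers and error $\eta^2$.

With each tree or fan in a table we also keep the path from its root to its last point, and with each chain its cuts. These lists are obtained by joining the lists of the parts. Each has at most $r+1$ elements, and at most one more than the number of points in its block. Copying them thus costs polynomial time per step.

At the end we retain only a number $\tilde F\le(1+\eta^2)F$ and the path

$$\rho<q_1<\dots<q_j=b-1,\qquad j\le\ell,$$

of a fan of length $\tilde F$. The job is then *measured*.

*The strategy.* A first run, of cost $W$, measures the initial job. A measured job is treated in one of two ways.

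- If $\tilde F\le d/\eta$, run from $u_\rho$ to $u_{b-1}$, storing $u_{q_1},\dots,u_{q_j}$. The new jobs are the nonempty ones among $(\rho;a,q_1;\ell)$ and $(q_i;q_i+1,q_{i+1};\ell-i)$ for $1\le i<j$. Measure them during this same run. Treat them from right to left, printing and releasing each $u_{q_i}$ in its turn.
- If $\tilde F>d/\eta$, the job has at least two points. Split $[a,b)$ at its middle point $c$. Measure the jobs $(\rho;a,c;\ell)$ and $(\rho;c,b;\ell)$ by an extra run in one free register. Treat the right-hand job, then the left-hand one.

Either run costs $d$. At the very end, $u_0$ is printed.

*Time.* In the first case, removing the path from the fan leaves an admissible tree for each new job. The sum of the new values is therefore at most

$$\tilde F-d\le F+\eta^2F-d\le F-(1-\eta)d,$$

because $F\le\tilde F\le d/\eta$.

In the second case, $d<2\eta F$. Add the cut $c$ to an optimal segmentation in (2). By part 1 of Lemma 2, the sum of the two new values is at most $F+x_c-x_\rho\le F+d$.

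We claim that a measured job with at most $2^h$ points takes time at most $C_hF$, where $C_h=(1+4\eta)^h/(1-\eta)$. By induction on the number of points, the two cases give respectively

$$d+C_h\big(F-(1-\eta)d\big)\le C_hF$$

and

$$d+C_{h-1}(F+d)\le C_{h-1}(F+2d)\le C_hF.$$

Finally, $C_K\le e^{\varepsilon/3}(1+\varepsilon/11)\le1+\varepsilon$.

*Memory.* A job is forgotten once its new jobs are created. For a fixed stored value $u_\rho$, the waiting jobs are at most $K$ left halves of nested splittings and at most one job left by a run of the first kind. So $O(rK)$ jobs wait at any time, each described by $O(r)$ numbers of $O(K)$ bits. Only one job is measured at a time, which takes $r\,\mathrm{poly}(K,1/\varepsilon)$ bits. QED.

Since $W\le T(r)$, the ratio to the optimum is always at most $2+\varepsilon$, and the bound on it approaches $1+\varepsilon$ as $T(r)/W$ grows. If $r\ge K$, then $T(r)\le KW$, and replacing $\varepsilon$ by $\varepsilon/K$ gives time at most $T(r)+(1+\varepsilon)W$.

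### 5.2 Lower Bounds

The first part of the next theorem shows that the term $W$ cannot simply be dropped. The second confirms, up to a logarithmic factor, the assertion in [Grimm1996a] that an exact choice of checkpoint requires storing the costs.

**Theorem 4** *Let $r=2$.*

1. *For no $c<9/8$ does a deterministic strategy have time at most $c\,T(2)$ on all sequences, whatever its control memory.*
2. *A deterministic algorithm that reads $t_1,\dots,t_p$ once, without knowing $p$, and returns a $q$ attaining (1) for $V_2(0,p+1)$ needs $\Omega(p)$ bits in the worst case. This holds even for costs at most $p^3$.*

**proof** For 1, consider the sequences $(3M,2M,1)$ and $(3M,2M,1,1)$. They have inversions of time $7M+1$ and $8M+3$. A strategy behaves identically on both up to and including the first instruction that produces $u_3$, and it has then spent at least $5M$.

If the other register does not hold $u_1$, step 1 must be repeated, and the time on the shorter sequence is at least $8M$.

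If it holds $u_1$, consider the longer sequence. Step 2 must be repeated. If step 1 is repeated too, the time is at least $10M$. Otherwise $u_1$ stays in its register, and $u_4,u_3,u_2$ are printed from the other one. Step 2 is then repeated twice, and the time is at least $9M$. Let $M$ tend to infinity.

For 2, let $m$ be large, let $M=3m$, and put

$$x_j=Mm^2+M(j-1)+z_j\qquad(j\ge1).$$

For each even $i$ with $5m/4\le i\le3m/2$, one of $z_i,z_{i+1}$ is $1$ and the other is $0$. All other $z_j$ are $0$. Suppose the sequence ends at $p=2i$ for such an $i$, so that $P=p^2/m^2$ lies in $[25/4,9]$.

An interval tree of height at most $2$ whose root has $k$ children has length at least $Mm^2\big(k+P/(2k)\big)-O(Mm)$. For $k=2$ this is attained within $O(Mm)$. For $k\ne2$,

$$k+\frac P{2k}-\Big(2+\frac P4\Big)=(k-2)\Big(1-\frac P{4k}\Big)\ge\frac14.$$

The root of an optimal interval tree therefore has exactly two children, $1$ and $q$. The length of such a tree is a quantity independent of $q$, minus

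$$(x_q-x_1)(p-q)=M(q-1)(p-q)+z_q(p-q).$$

The first term is greatest at $q=i$ and $q=i+1$, and is smaller by at least $2M$ elsewhere. The second is less than $M$. So the optimal $q$ is the element of $\{i,i+1\}$ with $z_q=1$.

All costs after step $2m$ equal $M$. Any two choices of $z$ are distinguished by some ending $p$, so they must leave different memory contents after step $2m$. There are $2^{\Omega(m)}$ choices. QED.

## 6 Application to Automatic Differentiation

In the reverse mode, each $Print$ is replaced by the adjoint of the step that starts from the printed state. This adds the same cost to every inversion, so the guarantees of Theorems 2 and 3 carry over.

For equal costs, [Grimm1996a] gives the sharp asymptotic bound $p(\ln p)^2/(\ln4)^2$ on the space-time product. For unequal costs the product depends on the program, and it can now be approximated program by program.

**Corollary 1** *The minimum of $(r+1)T(r)$ over $r\ge1$ can be computed within a factor $1+\varepsilon$, together with an $r$ that attains it within this factor. For a loop program of $L$ bits this takes time $\mathrm{poly}(L,1/\varepsilon)$. For unknown positive integer costs with $W<2^K$, it takes one run and $\mathrm{poly}(K,1/\varepsilon)$ bits of control memory.*

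**proof** We have $T(r)\ge W$ for all $r$, and $T(K)\le KW$ by Lemmas 1 and 2. The minimum is thus attained at some $r<K(K+1)$. Apply Theorem 1 to all these values in parallel, building the word as in Theorem 2 or Theorem 3. QED.

## 7 Future Work

The construction has not been implemented, and its polynomials would have to be reduced considerably before it could compete with the heuristics in use.

Two gaps remain in Theorem 3. The factor $r^2$ comes from the paths kept for waiting jobs, and we do not know whether it can be replaced by $r$. For unknown costs, the best ratio that a deterministic strategy can guarantee for all $r$ lies between $9/8$ and $2$.

The model also assumes that all states have the same size. It would be useful to extend the summaries to states of different sizes, and to extend Theorem 2 to loops whose trip counts depend on the outer indices.

## References

[Agarwal2013a] P. K. Agarwal, G. Cormode, Z. Huang, J. M. Phillips, Z. Wei, and K. Yi, *Mergeable summaries*, ACM Transactions on Database Systems, 38 (2013).

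[Arora1998a] S. Arora, *Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems*, Journal of the ACM, 45 (1998), pp. 753–782.

[Bentley1980a] J. L. Bentley and J. B. Saxe, *Decomposable searching problems I: Static-to-dynamic transformation*, Journal of Algorithms, 1 (1980), pp. 301–358.

[Bohm2022a] M. Böhm, R. Hoeksma, N. Megow, L. Nölke, and B. Simon, *On hop-constrained Steiner trees in tree-like metrics*, SIAM Journal on Discrete Mathematics, 36 (2022).

[Braverman2007a] V. Braverman and R. Ostrovsky, *Smooth histograms for sliding windows*, in Proceedings of FOCS, 2007.

[Griewank1992a] A. Griewank, *Achieving logarithmic growth of temporal and spatial complexity in reverse automatic differentiation*, Optimization Methods and Software, 1 (1992), pp. 35–54.

[Grimm1996a] J. Grimm, L. Pottier, and N. Rostaing-Schmidt, *Optimal time and minimum space-time product for reversing a certain class of programs*, Research Report 2794, INRIA, 1996.

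[Guha2001a] S. Guha, N. Koudas, and K. Shim, *Data-streams and histograms*, in Proceedings of STOC, 2001.

[Hascoet2024a] L. Hascoët et al., *Profiling checkpointing schedules in adjoint ST-AD*, arXiv:2405.15590, 2024.

[Hinze2005a] M. Hinze and J. Sternberg, *A-revolve: an adaptive memory-reduced procedure for calculating adjoints*, Optimization Methods and Software, 20 (2005).

[Mathieu2014a] C. Mathieu, C. Staelin, N. E. Young, and A. Yousefi, *Online Bigtable merge compaction*, arXiv:1407.3008, 2014.

[Siskind2018a] J. M. Siskind and B. A. Pearlmutter, *Divide-and-conquer checkpointing for arbitrary programs with no user annotation*, Optimization Methods and Software, 33 (2018).

[Stumm2010a] P. Stumm and A. Walther, *New algorithms for optimal online checkpointing*, SIAM Journal on Scientific Computing, 32 (2010), pp. 836–854.

[Walther2004a] A. Walther, *Program reversals for evolutions with non-uniform step costs*, Acta Informatica, 40 (2004), pp. 235–263.

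[Wang2009a] Q. Wang, P. Moin, and G. Iaccarino, *Minimal repetition dynamic checkpointing algorithm for unsteady adjoint calculation*, SIAM Journal on Scientific Computing, 31 (2009), pp. 2549–2567.
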